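# Short proofs for structural pursuit over multiple Gaussian graphs

Claude

*Autonomous unpublished manuscript*

**Summary**

Zhu, Shen and Pan (2014) obtained two main results on the joint estimation of sparse and clustered precision matrices. One is a necessary and sufficient rule for the estimate to be block diagonal. The other is a finite-sample bound on the probability of missing the oracle estimator. This article gives short, self-contained proofs of both. The partition rule is proved at full strength, for an arbitrary fusion graph, by comparing a matrix with its block-diagonal part. No subgradients, duality or extreme rays are needed. The error bound is proved for independent, identically distributed observations under a local bracketing condition. The likelihood-ratio inequality cited in the original argument is replaced by a direct chaining argument that needs no adaptive truncation. The bound requires a dimension condition that the original proof uses but the original statement omits. An example shows that, for general likelihoods, the statement is false without it.

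**Key Words:** Bracketing entropy, covariance thresholding, fused graphical lasso, likelihood ratio, oracle estimator.

## 1 Introduction

Related Gaussian graphical models can be estimated together by penalizing the entries of their precision matrices and the differences between corresponding entries. Zhu, Shen and Pan [17] determine when this problem splits into smaller ones (their Theorems 2 and 3). They also bound the probability that a constrained version misses the true zeros and clusters (their Theorems 4 and 5). This article simplifies the proofs of both results.

The partition rule is due to [6, 14] for one matrix and to [2] for two. A path of matrices is treated in [16], an arbitrary fusion graph in [17], and the complete graph again, recently, in [13]. The proofs in [13, 16, 17] share three steps. They write down the subgradient equations, dualize the resulting linear feasibility problem, and find the extreme rays of a family of cones. Quoting Gale's theorem [3] would replace the last two steps, but only by moving the work into the max-flow min-cut theorem.

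Our proof takes none of these steps. It reads both directions of the rule from one formula for the change in the objective when the off-diagonal blocks are deleted. Such a deletion, combined with Fischer's determinant inequality, has been used for sufficient conditions in [7, 10]; see [12] for a general approach through symmetry. We combine it with the level-set formula for a cut function, familiar from the Lovász extension [1, 4].

The error bound of [17] is a union bound over wrong structures, which we keep. Its difficult part is a likelihood-ratio inequality quoted from Wong and Shen [15]. Bracketing inequalities of this kind are normally proved by chaining with a separate truncation at each scale [8, 9, 11]. We observe that when only an upper bound is wanted, one can chain along *decreasing upper brackets*. Every link after the first is then nonpositive, so its upper tail is sub-Gaussian under a second moment alone. Nested brackets and peeling are standard, the one-sided tail bound is in [5], and modifying the logarithm near zero is in the spirit of [15]. We do not know of an earlier use of the sign of the links in place of truncation.

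Section 2 fixes notation. Section 3 states the partition rules. Section 4 states the error bounds and explains the dimension condition. Section 5 is a brief discussion, and the appendix gives all proofs. No result of the papers cited above is assumed.

## 2 The penalized likelihood

Let $S_l=(s_{jkl})$ be the $p\times p$ sample covariance matrix of a sample of size $n_l>0$, for $l=1,\dots,L$. For positive definite matrices $\Omega=(\Omega_1,\dots,\Omega_L)$, put $\omega_{jk}=(\omega_{jk1},\dots,\omega_{jkL})$ and

$$
F(\Omega)=\sum_{l=1}^L n_l\big(-\log\det\Omega_l+\operatorname{tr}(S_l\Omega_l)\big)+\sum_{j\ne k}J_{jk}(\omega_{jk}),\tag{1}
$$

where the penalties $J_{jk}=J_{kj}$ are real-valued. Fix $\lambda_1,\lambda_2\ge0$ and any graph on $\{1,\dots,L\}$, with edges written $l\sim l'$. The convex method of [17] takes every $J_{jk}$ equal to

$$
\varphi(x)=\lambda_1\sum_l|x_l|+\lambda_2\sum_{l\sim l'}|x_l-x_{l'}|,
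$$

where each edge is counted once. For $I\subseteq\{1,\dots,L\}$, let $\operatorname{cut}(I)$ be the number of edges with exactly one end in $I$, and set

$$
\kappa(I)=\varphi(\mathbf 1_I)=\lambda_1|I|+\lambda_2\operatorname{cut}(I).
$$

## 3 Computation

### 3.1 The partition rule

Fix $\mathcal J\subseteq\{1,\dots,p\}$. Call $(j,k)$ a *cross pair* if $j\in\mathcal J$ and $k\notin\mathcal J$. Call $\Omega$ *block diagonal* if $\omega_{jk}=0$ for every cross pair.

**Theorem 1** *(Partition rule). Suppose that $J_{jk}=\varphi$ for every cross pair, and let $\hat\Omega$ be a global minimizer of (1). Then $\hat\Omega$ is block diagonal if and only if*

$$
\Big|\sum_{l\in I}n_ls_{jkl}\Big|\le\kappa(I)\quad\text{for all cross pairs }(j,k)\text{ and all }I\subseteq\{1,\dots,L\}.\tag{2}
$$

Theorem 2 of [17] is the case in which all the penalties equal $\varphi$. Here the penalties inside the blocks are arbitrary and need not be convex.

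### 3.2 The non-convex method

The non-convex method of [17] has a threshold $\tau>0$ and starts with identity matrices $\hat\Omega^{(0)}$. Given $\hat\Omega^{(m)}$, it forms $J^{(m)}_{jk}$ from $\varphi$ by dropping each term $|x_l|$ or $|x_l-x_{l'}|$ that exceeds $\tau$ at $x=\hat\omega^{(m)}_{jk}$. The next iterate $\hat\Omega^{(m+1)}$ minimizes (1) with these penalties. The method returns $\hat\Omega^{(m+1)}$ once the same terms are retained at steps $m$ and $m+1$.

**Theorem 2** *(Partition rule for the non-convex method). An estimate returned by this procedure is block diagonal if and only if (2) holds.*

This is Theorem 3 of [17].

## 4 Theory

As in the general theory of [17], let $Y_1,\dots,Y_n$ be independent with density $g_0=g_{\theta^0}$, in a family $\{g_\theta\}$ dominated by $\mu$. Here $\theta=(\beta,\eta)$, with $\beta\in\mathbb R^d$ and $\eta$ a nuisance parameter. Write $\ell_n$ for the log-likelihood, and let $\mathcal U$ be a graph on $\{1,\dots,d\}$ with edge set $\mathcal E$. The estimators solve

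$$
\max_\theta\ \ell_n(\theta)\quad\text{subject to}\quad\sum_jT(\beta_j)\le d_0,\qquad\sum_{(j,j')\in\mathcal E}T(\beta_j-\beta_{j'})\le c_0.\tag{3}
$$

The function $T$ is either $T_0(z)=\mathbb I(z\ne0)$ or its surrogate $T_\tau(z)=\min(|z|/\tau,1)$. The bounds $d_0$ and $c_0$ are the values of the two sums at $\beta^0$ with $T=T_0$. Probabilities are outer probabilities where necessary.

### 4.1 Partitions and the oracle estimator

Let $A(\beta)$ be the support of $\beta$. Let $\mathcal G(\beta)$ be the partition of the coordinates into groups of equal value, with the possibly empty zero group marked. Put $A^0=A(\beta^0)$ and $\mathcal G^0=\mathcal G(\beta^0)$. An *oracle estimator* maximizes $\ell_n$ subject to $\mathcal G(\beta)=\mathcal G^0$. The graph $\mathcal U$ is *consistent* if each nonzero group of $\mathcal G^0$ induces a connected subgraph.

Let $\mathcal S$ be the set of $\theta$ that satisfy the constraints with $T=T_0$ and have $\mathcal G(\beta)\ne\mathcal G^0$. Call their partitions *wrong*. Let $S_i^*$ be the largest number of wrong partitions sharing one support $A$ with $|A^0\setminus A|=i$, and put

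$$
S^*=\max_{0\le i\le d_0}(S_i^*)^{1/\max(i,1)}.
$$

For a density $g$, define

$$
h^2(g)=\tfrac12\int(\sqrt g-\sqrt{g_0})^2\,d\mu,\qquad \rho(g)=-\log\big(1-h^2(g)\big).
$$

The degree of separation is

$$
C_{\min}=\inf_{\theta\in\mathcal S}\frac{\rho(g_\theta)}{\max(|A^0\setminus A(\beta)|,1)}.
$$

If this is infinite, any finite number may be used in its place below.

### 4.2 Finite-sample error bounds

A *bracket of width $t$* is the set of functions lying pointwise between two functions whose $L_2(\mu)$ distance is at most $t$. For $D\ge1$, say that a class $\mathcal F$ of densities has *local dimension at most $D$* if, whenever $0<t<\varepsilon\le1$, the set $\{\sqrt g:g\in\mathcal F,\ h(g)\le2\varepsilon\}$ is covered by at most $(2\varepsilon/t)^D$ brackets of width $t$.

**Assumption A.** For each wrong partition $\mathcal G$, the class $\{g_\theta:\mathcal G(\beta)=\mathcal G\}$ has local dimension at most $D$.

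Assumption A of [17] gives this with $D$ a constant multiple of $d_0(\log p)^2$.

**Theorem 3** *($L_0$ constraints). Suppose that Assumption A holds and that*

$$
n\min(C_{\min},1)\ge10^4D.\tag{4}
$$

*Let $\hat\theta$ be a global maximizer of (3) with $T=T_0$. Then $\hat\theta$ is an oracle estimator exactly when $\mathcal G(\hat\beta)=\mathcal G^0$, and*

$$
\mathbb P\big(\mathcal G(\hat\beta)\ne\mathcal G^0\big)\le\exp\Big(-\frac{nC_{\min}}{2000}+2\log d+\log S^*\Big).\tag{5}
$$

*In particular, the probability tends to zero as $d\to\infty$ if also $nC_{\min}\ge c_1(\log d+\log S^*)$ for a fixed $c_1>4000$.*

This is Theorem 4 of [17] with condition (4) made explicit. That condition is absent from the printed statement, but the printed proof uses a stronger one. Just after its display (29), it requires $C_{\min}\ge\varepsilon^2_{n,p_0,p}$. It also applies Assumption A at this radius, which must therefore be at most one. With the constants given there, $\varepsilon^2_{n,p_0,p}>10^7D/n$. Our constant $1/2000$ improves the value $4/(27\cdot1926)$ in [17], and consistency of $\mathcal U$ is not needed.

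For the surrogate, sort the numbers $0,\beta_1,\dots,\beta_d$ and cut the list at every gap of length at least $\tau$. This defines a partition $\mathcal G^\tau(\beta)$, whose zero group comes from the piece containing $0$. Let $\beta^\tau$ be zero on that group and equal to the group mean on each other group, and put $\theta^\tau=(\beta^\tau,\eta)$. This is our reading of the definition in [17], where the inequality between different groups is printed in reverse. We use only three immediate properties:

- Coordinates in different groups differ by at least $\tau$.
- Coordinates outside the zero group have absolute value at least $\tau$.
- $\mathcal G(\beta^\tau)=\mathcal G^\tau(\beta)$.

**Assumption B.** There are $d_1,d_2,d_3>0$ such that, for every feasible $\theta$, the point $\theta^\tau$ lies in the parameter space and $\rho(g_\theta)\ge d_1\rho(g_{\theta^\tau})-d_3\tau^{d_2}d$.

**Theorem 4** *(Truncated $L_1$ constraints). Suppose that $\mathcal U$ is consistent, that Assumption A holds for the classes $\{g_\theta:\mathcal G^\tau(\beta)=\mathcal G\}$, and that Assumption B holds. Let $0<\gamma<d_1$, and suppose that*

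$$
\tau\le\Big(\frac{(d_1-\gamma)C_{\min}}{d_3d}\Big)^{1/d_2},\qquad n\min(\gamma C_{\min},1)\ge10^4D.
$$

*Then the conclusions of Theorem 3 hold for a global maximizer of (3) with $T=T_\tau$, with $\gamma C_{\min}$ in place of $C_{\min}$.*

This corresponds to Theorem 5 of [17], again with the dimension condition made explicit. That statement uses one symbol for $\gamma$ and for the constant in the exponent. We separate them because its argument, like ours, loses an absolute factor between the two.

### 4.3 An example

The dimension condition cannot simply be deleted. Let $d=2n$, let $g_0$ be uniform on $\{1,\dots,d\}$, and let $\beta^0=(1,\dots,1,2)$. Take $\mathcal U$ to be a path on the first $d-1$ coordinates, with the last coordinate isolated. Then $\mathcal U$ is consistent, $d_0=d$ and $c_0=0$.

Let every other parameter have $\beta=(1,\dots,1)$, with $\eta$ an $n$-element subset of $\{1,\dots,d\}$ and $g_\theta$ uniform on $\eta$. There are at most $2^d$ such densities, so Assumption A holds with $D=d_0$. Moreover, $S^*=1$ and $C_{\min}=\frac12\log2$. Hence

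$$
\exp(-cnC_{\min}+2\log d+\log S^*)\to0\quad\text{for every fixed }c>0.
$$

Yet some $\eta$ contains the whole sample, and its likelihood is $2^n$ times that of $\theta^0$. The estimated partition is wrong with probability one. This example concerns the general theory and makes no claim about the Gaussian special case.

## 5 Discussion

In the partition rule, the log-determinant has no first-order term in the cross entries at a block-diagonal point. The decision therefore rests on the linear term and the penalty, and both are integrals over level sets. The proof is unchanged if the fusion graph depends on $(j,k)$ or carries nonnegative weights.

In the error bound, the usual truncation guards against large positive links in the chain. Along decreasing upper brackets, only the first link can be positive, and the logarithm controls it.

## 6 Appendix

**Proof of Theorem 1.** Write a positive definite $\Omega$ as $B+Z$, where $B$ is its block-diagonal part, which is again positive definite. Let $\nu_{1l},\dots,\nu_{pl}>-1$ be the eigenvalues of $B_l^{-1/2}Z_lB_l^{-1/2}$. Then $\det\Omega_l=\det B_l\prod_i(1+\nu_{il})$. Since $B_l^{-1}$ is block diagonal, $\sum_i\nu_{il}=\operatorname{tr}(B_l^{-1}Z_l)=0$. Therefore

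$$
F(B+Z)-F(B)=\sum_{l,i}n_l\big(\nu_{il}-\log(1+\nu_{il})\big)+2\sum_{(j,k)\text{ cross}}\Big(\varphi(z_{jk})+\sum_ln_ls_{jkl}z_{jkl}\Big).\tag{6}
$$

*Necessity.* Suppose that $\hat\Omega=B$ is block diagonal. For one cross pair take $z_{jk}=z_{kj}=\pm t\mathbf 1_I$, and set all other entries of $Z$ to zero. For small $t>0$, $B+Z$ is positive definite, and (6) gives

$$
0\le O(t^2)+2t\Big(\kappa(I)\pm\sum_{l\in I}n_ls_{jkl}\Big).
$$

Dividing by $t$ and letting $t\downarrow0$ proves (2).

*Sufficiency.* For $x\in\mathbb R^L$, let $I_t$ be the set of $l$ such that $t$ lies strictly between $0$ and $x_l$. The set of $t$ with $l\in I_t$ has length $|x_l|$. The set of $t$ for which $I_t$ contains exactly one of $l,l'$ has length $|x_l-x_{l'}|$. Thus, by (2),

$$
\varphi(x)+\sum_ln_ls_{jkl}x_l=\int_{\mathbb R}\Big(\kappa(I_t)+\operatorname{sign}(t)\sum_{l\in I_t}n_ls_{jkl}\Big)dt\ge0.
$$

Now apply (6) to $\hat\Omega=B+Z$. Its left side is at most zero, and its second sum is nonnegative. Since $\nu>\log(1+\nu)$ for $\nu\ne0$, every $\nu_{il}$ vanishes. Hence $Z=0$. $\square$

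**Proof of Theorem 2.** If $\hat\Omega^{(m)}$ is block diagonal, then $J^{(m)}_{jk}=\varphi$ for all cross pairs. Under (2), Theorem 1 and induction from $\hat\Omega^{(0)}$ show that every iterate is block diagonal. Conversely, suppose that the returned estimate $\hat\Omega^{(m+1)}$ is block diagonal. The stopping rule gives $J^{(m)}_{jk}=J^{(m+1)}_{jk}=\varphi$ for all cross pairs, and Theorem 1 gives (2). $\square$

The following lemma takes the place of the inequality quoted in [17] from [15].

**Lemma 1** *Let $\mathcal F$ have local dimension at most $D$, and let $n\min(R,1)\ge10^4D$. The probability that some $g\in\mathcal F$ with $\rho(g)\ge R$ has likelihood at least that of $g_0$ is at most $4e^{-nR/1000}$.*

**Proof.** Write $P$ for expectation under $g_0$, $P_n$ for the sample average, and $\|\cdot\|$ for the $L_2(P)$ norm. On $\{g_0>0\}$ put $r=\sqrt{g/g_0}$, so that

$$
Pr=1-h^2=e^{-\rho},\qquad\|r-1\|^2\le2h^2.
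$$

Say that $g$ *wins* if $P_n\log r\ge0$. If a bracket of width $t$ contains $\sqrt g$, then its upper end divided by $\sqrt{g_0}$ is a function $u\ge r$ with $\|u-r\|\le t$. Call $u$ an *upper function* for $g$.

For $x\ge R$, define the shell at $x$ to be $\{x\le\rho<2x\}$ if $x<1$, and $\{\rho\ge x\}$ if $x\ge1$. We show that it contains a winner with probability at most $2e^{-nx/1000}$. Since $nR\ge10^4$, summing over $x=R,2R,4R,\dots$ then proves the lemma.

*The case $x\ge1$.* Take $\varepsilon=1$ and $t=e^{-x}$. The shell needs at most $(2e^x)^D\le e^{2Dx}$ upper functions, and each has $Pu\le2e^{-x}\le e^{-x/4}$. If $g$ wins, then $\prod_iu(Y_i)\ge1$. Markov's inequality bounds the probability of a winner by $e^{2Dx-nx/4}$, which suffices.

*The case $x<1$.* In the shell, $x/2<1-e^{-x}\le h^2\le2x$. Take $\varepsilon=\sqrt x$. For each $k\ge1$, fix a cover by at most $2^{(k+1)D}$ brackets of width $2^{-k}\varepsilon$. For each $g$ in the shell, choose an upper function at every level, and let $u_k$ be the minimum of the first $k$. Then

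$$
u_1\ge u_2\ge\dots\ge r,\qquad\|u_k-r\|\le2^{-k}\varepsilon.
$$

Let $\psi(z)=z-1$ for $z\le1$ and $\psi(z)=\log z$ for $z\ge1$. This function is increasing and $1$-Lipschitz, and $\log z\le\psi(z)\le z-1$. Define the links

$$
X_1=\psi(u_1),\qquad X_k=\psi(u_k)-\psi(u_{k-1})\le0\quad(k\ge2).
$$

As $g$ varies, $X_k$ ranges over at most $\prod_{i\le k}2^{(i+1)D}\le4^{k^2D}$ functions.

Put $V_1=|u_1-1|$, and $V_k=u_{k-1}-r$ for $k\ge2$. Then $|X_k|\le V_k$ and $\|V_k\|\le5\cdot2^{-k}\varepsilon$, where for $k=1$ we use $\|r-1\|\le2\varepsilon$. With $\lambda=k2^k/100$, we have pointwise

$$
e^{\lambda X_k}-1-\lambda X_k\le\tfrac12\lambda^2V_k^2.\tag{7}
$$

Where $X_k\le0$, this follows from $e^y\le1+y+y^2/2$ for $y\le0$. Elsewhere $k=1$, $u_1>1$ and $\lambda<1$. There the power series bounds the left side by $\lambda^2(u_1-1-\log u_1)\le\lambda^2(u_1-1)^2/2$.

Taking expectations in (7) gives $Pe^{\lambda(X_k-PX_k)}\le\exp(\frac{25}2\lambda^24^{-k}x)$. By Markov's inequality,

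$$
\mathbb P\big((P_n-P)X_k>k2^{-k}x/4\big)\le e^{-k^2nx/800}.
$$

Since $nx\ge10^4D$, the probability that any link at any level exceeds its threshold is at most

$$
\sum_{k\ge1}4^{k^2D}e^{-k^2nx/800}\le\sum_{k\ge1}e^{-k^2nx/1000}\le2e^{-nx/1000}.
$$

The thresholds sum to $x/2$. If none is exceeded, then for every $g$ in the shell and every $m$,

$$
P_n\log r\le P_n\psi(u_m)\le P\psi(u_m)+\frac x2\le Pu_m-1+\frac x2\le-h^2+2^{-m}\varepsilon+\frac x2.
$$

The right side is negative for large $m$, so $g$ does not win. $\square$

**Proof of Theorem 3.** Every $\theta$ with $\mathcal G(\beta)=\mathcal G^0$ is feasible. Hence $\hat\theta$ is an oracle estimator exactly when $\mathcal G(\hat\beta)=\mathcal G^0$. Otherwise $\hat\theta\in\mathcal S$ and $\ell_n(\hat\theta)\ge\ell_n(\theta^0)$.

A feasible support with $|A^0\setminus A|=i$ is obtained from $A^0$ by deleting $i$ coordinates and adding at most $i$. There are at most $d^{2i}$ such supports, and thus at most $(d^2S^*)^{\max(i,1)}$ corresponding wrong partitions. On each of them, $\rho\ge\max(i,1)C_{\min}$. Put $y=d^2S^*e^{-nC_{\min}/1000}$. Lemma 1 and a union bound give

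$$
\mathbb P\big(\mathcal G(\hat\beta)\ne\mathcal G^0\big)\le\min\Big(1,\ 4\sum_{i=0}^{d_0}y^{\max(i,1)}\Big)\le12y,\tag{8}
$$

because the sum is at most $3y$ when $y\le1/2$. By (4), $12<e^5\le e^{nC_{\min}/2000}$, and (5) follows. $\square$

**Proof of Theorem 4.** Since $T_\tau\le T_0$, every $\theta$ with $\mathcal G(\beta)=\mathcal G^0$ is again feasible. This gives the statement about the oracle estimator, and also $\ell_n(\hat\theta)\ge\ell_n(\theta^0)$.

Suppose that $\mathcal G^\tau(\hat\beta)=\mathcal G^0$. As in [17], both constraints are then saturated. The $d_0$ coordinates of $A^0$ exhaust the first, so $\hat\beta$ vanishes off $A^0$. The $c_0$ edges between groups exhaust the second, so $\hat\beta$ is constant along every edge inside a group. By consistency it is constant on each group, and hence $\mathcal G(\hat\beta)=\mathcal G^0$.

An error therefore forces $\mathcal G^\tau(\hat\beta)\ne\mathcal G^0$. Every coordinate outside the zero group, and every edge between groups, contributes one to its constraint. Thus $\hat\theta^\tau\in\mathcal S$, and $\mathcal G^\tau(\hat\beta)$ is a wrong partition. With $i=|A^0\setminus A(\hat\beta^\tau)|$, Assumption B and the bound on $\tau$ give

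$$
\rho(g_{\hat\theta})\ge d_1\max(i,1)C_{\min}-(d_1-\gamma)C_{\min}\ge\gamma\max(i,1)C_{\min}.
$$

Apply Lemma 1 to the classes $\{g_\theta:\mathcal G^\tau(\beta)=\mathcal G\}$, and conclude as in (8) with $\gamma C_{\min}$ in place of $C_{\min}$. $\square$
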